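# SEMISMOOTHNESS OF THE NATURAL RESIDUAL FOR SEMI-INFINITE COMPLEMENTARITY PROBLEMS WITH CONVEX INDEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the residual $r(x)=\max_{w\in\Omega}\|\min(x,F(x,w))\|^2$ when $\Omega$ is compact and convex and $F$ is affine in $w$. Zhou, Xiu and Chen proved that $r$ is semismooth under a strict complementarity assumption. We determine how much of this conclusion survives without that assumption. Let $F(x,w)=Mx+q(w)$, with a fixed matrix $M\ne I$ of order $n\ge3$. The largest possible Hausdorff dimension of the set where $r$ is not semismooth is
$$\min\{n,\ n-1+\tfrac12(\kappa(M)-1)_+\},$$
where $\kappa(M)$ is an explicit rank defect. The residual is semismooth almost everywhere for all such $\Omega$ and $q$ if and only if $\kappa(M)\le3$. Otherwise semismoothness can fail throughout an open set. This first happens in order five. Among nonsingular matrices it first happens in order eight, where $M$ can be symmetric positive definite. For continuously differentiable $F$ that is affine in $m\ge2$ parameters, the dimension is at most $\min\{n,n-2+m/2\}$, and this bound is attained when $n\ge m$.

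*2020 Mathematics Subject Classification.* 90C33, 90C34, 49J52, 28A78.

*Key words and phrases.* Semi-infinite complementarity problem, natural residual, semismoothness, semidifferentiability, Hausdorff dimension.

## 1. Introduction

Given $\Omega\subset\mathbb R^m$ and $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, the semi-infinite complementarity problem (SICP) asks for a vector $x$ with
$$x\ge0,\qquad F(x,w)\ge0,\qquad x^TF(x,w)=0\qquad\text{for all }w\in\Omega .$$
Throughout, $\Omega$ is nonempty, compact and convex, and
$$F(x,w)=F^0(x)+\sum_{j=1}^m w_jF^j(x),\qquad F^0,\dots,F^m\in C^1(\mathbb R^n,\mathbb R^n).\tag{1.1}$$
Affine dependence on a parameter in a convex set is a standard model of uncertain complementarity data; see [19]. The solution set $S^*$ is the zero set of the natural residual
$$r(x)=\max_{w\in\Omega}\|\min(x,F(x,w))\|^2 .\tag{1.2}$$

Zhou, Xiu and Chen [20] use $r$ and its square root in their results on error bounds and level-boundedness. They also ask how the differentiability properties of residuals can be used in algorithms. Their Theorem 3.3 shows that six other residuals, including the Fischer–Burmeister residual, are semidifferentiable and semismooth everywhere. For (1.2), it gives the same conclusion only under strict complementarity in a neighborhood of the point. That assumption excludes the ties $F_i(x,w)=x_i$, at which the function being maximized may have concave kinks. Our aim is to find out how large the set of bad points can be when ties are allowed.

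Some cases are covered by general theory. If $F$ and $\Omega$ are semialgebraic, then $r$ is semismooth everywhere by the theorem of Bolte, Daniilidis and Lewis [3]. Sensitivity analysis gives conditions on multipliers under which a value function is directionally differentiable at a given point [4, 10, 11]. On the negative side, Kruskal [12] and Shapiro [16] constructed convex sets whose metric projections are not directionally differentiable. Pauwels [14] used a fractal set to show that a subgradient formula for max-functions can lose conservativity outside the tame setting. To our knowledge, the size of the exceptional set of (1.2) has not been determined before.

Our main result concerns $F(x,w)=Mx+q(w)$ with $q$ affine. Writing $Q=q(\Omega)$, we have
$$r(x)=\max_{q\in Q}\|\min(x,Mx+q)\|^2,\qquad Q\subset\mathbb R^n\text{ nonempty, compact and convex}.\tag{1.3}$$
For $M=I$ this function is convex, because $\min(x,x+q)=x+\min(0,q)$. For $M\ne I$, define
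$$\kappa(M)=\max_{\beta:\ (M-I)_\beta\ne0}\Big\{n-|\beta|+\operatorname{rank}(M-I)_\beta-\operatorname{rank}(M-D_\beta)\Big\}.\tag{1.4}$$
Here $\beta\subset\{1,\dots,n\}$, the matrix $(M-I)_\beta$ consists of the rows indexed by $\beta$, and $D_\beta$ is the diagonal matrix with ones on $\beta$ and zeros elsewhere. We prove that, for $n\ge3$ and $M\ne I$, the worst-case dimension of the exceptional set is exactly
$$\gamma(M)=\min\Big\{n,\ n-1+\frac{(\kappa(M)-1)_+}{2}\Big\}.\tag{1.5}$$
The answer is the same for semismoothness and for semidifferentiability. If $\kappa(M)\le3$, the residual is semismooth almost everywhere. If $\kappa(M)\ge4$, then on an open set it can equal a quadratic polynomial plus an arbitrary Lipschitz function of one variable. We also prove a bound for all mappings (1.1) in terms of $m$, which is sharp for $2\le m\le n$.

The closest earlier results come from geometry. Ferry [8] showed that almost every level set of a distance function in $\mathbb R^k$ is a manifold for $k=2,3$, and that this fails for $k\ge4$. For $k=2,3$, Fu [9] showed that the critical values have zero $(k-1)/2$-dimensional measure; see [15] for extensions. From this circle of ideas we borrow the use of a quadratic inequality between critical points and Cantor constructions in the manner of Whitney [18]. The rectifiability of singular points of convex sets, which we also use, goes back to Anderson and Klee [1]. The new steps are to identify $\kappa(M)$ as the effective dimension and to realize the examples by convex sets for a prescribed matrix.

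Section 2 gives a pointwise criterion for semismoothness. The upper bounds are proved in Section 3 and the matching examples are built in Section 4. Section 5 states the resulting characterization and applies it to classes of matrices. Section 6 concludes.

We use the following notation. The all-ones vector is $e$. The normal cone of a closed convex set $K$ is $N_K$, and the metric projection onto $K$ is $\Pi_K$. Hausdorff dimension is written $\dim_H$. For a vector function $h$, the columns of $\nabla h$ are the gradients of its components. Following [13, 20], a locally Lipschitz function $f$ is *semismooth* at $x$ if, for every $d$, the numbers $V^Td'$ with $V\in\partial f(x+td')$ have a limit as $d'\to d$ and $t\downarrow0$. Here $\partial$ is the Clarke subdifferential. The function is *semidifferentiable* at $x$ if the quotients $(f(x+td')-f(x))/t$ have such limits. We put
$$X=\{x: r\text{ is not semismooth at }x\},\qquad X_0=\{x: r\text{ is not semidifferentiable at }x\}.$$
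The residual is locally Lipschitz, and Lebourg's mean value theorem [5, Theorem 2.3.7] gives $X_0\subset X$.

## 2. A criterion for semismoothness

In this section we show that every point of $X$ carries two essentially different multipliers. The argument is a variant of the sensitivity analysis in [10].

Let $g(x,w)=\|\min(x,F(x,w))\|^2$, and let $W(x)$ be the set of maximizers in (1.2). Put
$$h_i(x,w)=F_i(x,w)-x_i,\qquad g_J(x,w)=\sum_{i\in J}F_i(x,w)^2+\sum_{i\notin J}x_i^2 .$$
At a point $(x,w)$, let $\alpha=\{i:h_i<0\}$ and $\beta=\{i:h_i=0\}$, and define
$$\Gamma(x,w)=\operatorname{conv}\{\nabla g_J(x,w):\alpha\subset J\subset\alpha\cup\beta\}.$$
Near $(x,w)$, the function $g$ is a continuous selection of these $g_J$. Hence $\partial g\subset\Gamma$. For $w\in\Omega$, set
$$\Lambda(x,w)=\{\xi:(\xi,\eta)\in\Gamma(x,w)\text{ for some }\eta\in N_\Omega(w)\}.$$
The mappings $W$, $\Gamma$ and $\Lambda$ are locally bounded and have closed graphs. The last two have convex values.

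**Lemma 2.1.** *If $x_k\to x$, $w_k\to w$ in $\Omega$, $d_k\to d$ and $t_k\downarrow0$, then*
$$\liminf_{k\to\infty}\frac{r(x_k+t_kd_k)-g(x_k,w_k)}{t_k}\ge\inf_{\xi\in\Lambda(x,w)}\xi^Td,\tag{2.1}$$
*where the infimum over the empty set is $+\infty$.*

*Proof.* Let $v=c(\hat w-w)$ with $c\ge0$ and $\hat w\in\Omega$, and put $v_k=c(\hat w-w_k)$. For large $k$ we have $w_k+t_kv_k\in\Omega$, so
$$r(x_k+t_kd_k)\ge g(x_k+t_kd_k,\ w_k+t_kv_k).$$
By Lebourg's theorem and the properties of $\Gamma$, the left side of (2.1) is at least
$$\min_{(\xi,\eta)\in\Gamma(x,w)}(\xi^Td+\eta^Tv).$$
The vectors $v$ form a convex cone with polar $N_\Omega(w)$. Take the supremum over $v$. Since $\Gamma(x,w)$ is compact and convex, the minimax theorem allows us to exchange supremum and minimum, which gives (2.1). $\square$

**Theorem 2.2.** *If $\Lambda(x,w)$ has at most one element for every $w\in W(x)$, then $r$ is semismooth at $x$.*

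*Proof.* First consider any point $x'$ and any $w\in W(x')$, and apply (2.1) with $x_k=x'$ and $w_k=w$. Since $r$ is locally Lipschitz, $\Lambda(x',w)$ is nonempty. If $r$ is differentiable at $x'$, then (2.1), taken for all $d$, gives $\nabla r(x')\in\Lambda(x',w)$. Passing to limits of gradients, we obtain
$$\partial r(x')\subset\operatorname{conv}\bigcup_{w\in W(x')}\Lambda(x',w)\qquad\text{for every }x'.\tag{2.2}$$

Now write $\Lambda(x,w)=\{\xi(w)\}$ for $w\in W(x)$. Fix $d$ and put $\omega=\sup_{w\in W(x)}\xi(w)^Td$. Let $x_k=x+t_kd_k$, where $d_k\to d$ and $t_k\downarrow0$. Choose any $w_k\in W(x_k)$ and $\xi_k\in\Lambda(x_k,w_k)$. By (2.2), it is enough to prove that $\xi_k^Td_k\to\omega$.

Every subsequence has a further subsequence along which $w_k\to\bar w\in W(x)$. Along it, $\xi_k\to\xi(\bar w)$. Apply (2.1) to the constant sequences $(x,w)$, $w\in W(x)$, with directions $d_k$, and then to $(x_k,w_k)$ with directions $-d_k$. This gives
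$$\omega\le\liminf\frac{r(x_k)-r(x)}{t_k}\le\limsup\frac{r(x_k)-r(x)}{t_k}\le\xi(\bar w)^Td\le\omega .$$
Thus $\xi(\bar w)^Td=\omega$, as required. $\square$

**Corollary 2.3.** *For each $x\in X$ there are $w\in\Omega$, disjoint index sets $\alpha,\beta$, and $\lambda^+,\lambda^-\in\mathbb R^\beta$ such that, at $(x,w)$,*
$$h_\beta=0,\qquad \eta^\pm:=\nabla_wg_\alpha+\nabla_wh_\beta\,\lambda^\pm\in N_\Omega(w),\qquad \nu:=\nabla_xh_\beta\,(\lambda^+-\lambda^-)\ne0 .\tag{2.3}$$

*Proof.* Choose $w\in W(x)$ such that $\Lambda(x,w)$ has two distinct elements. For $\alpha\subset J\subset\alpha\cup\beta$, we have
$$\nabla g_J=\nabla g_\alpha+\sum_{i\in J\setminus\alpha}2x_i\nabla h_i$$
at $(x,w)$. So every element of $\Gamma(x,w)$ has the form $\nabla g_\alpha+\nabla h_\beta\,\lambda$, and (2.3) follows. $\square$

## 3. Upper bounds

We now estimate the size of the set of points satisfying (2.3). A *rational flat* of codimension $j$ is an affine subspace obtained by fixing $j$ coordinates at rational values. There are countably many such flats. Every convex set of dimension at least $j$ meets one, because its projection onto some $j$ coordinates has an interior point.

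We also need a covering lemma. Its borderline case uses three known facts.

- Almost every fiber of a Lipschitz map $\mathbb R^{d+2}\to\mathbb R^d$ is covered, up to a set of zero two-dimensional Hausdorff measure, by countably many Lipschitz images of bounded subsets of $\mathbb R^2$ [7, 3.2.22].
- If $|b(p)-b(p')|\le C\|p-p'\|^2$ on a bounded subset of $\mathbb R^2$, then $b$ has a $C^{1,1}$ extension whose gradient vanishes on that subset [17, Chapter VI, Theorem 4].
- The critical values of a $C^{1,1}$ function on $\mathbb R^2$ form a Lebesgue null set [2].

**Lemma 3.1.** *Let $\ell\ge1$ and $j\ge0$ be integers, and let $P\subset\mathbb R^{\ell-1+j}$ be bounded. Suppose that $(b,y):P\to\mathbb R\times\mathbb R^{\ell-1}$ is Lipschitz and*
$$|b(p)-b(p')|\le\|y(p)-y(p')\|+C\|p-p'\|^2\qquad(p,p'\in P).\tag{3.1}$$
*Then the image of $(b,y)$ has Hausdorff dimension at most $\ell-1+j/2$. It is Lebesgue null in $\mathbb R^\ell$ if $j\le2$.*

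*Proof.* Cover $P$ by $O(\delta^{-(\ell-1+j)/2})$ cubes of side $\sqrt\delta$. The values of $y$ on one such cube are covered by $O(\delta^{-(\ell-1)/2})$ cubes of side $\delta$. When $p$ and $y(p)$ are confined to one cube of each kind, (3.1) confines $b(p)$ to an interval of length $O(\delta)$. The image is therefore covered by $O(\delta^{-(\ell-1+j/2)})$ sets of diameter $O(\delta)$. This proves everything except nullity for $j=2$.

In that case, extend $(b,y)$ to the closure of $P$, so that the image is compact, and extend $y$ to a Lipschitz map on the whole space. On the intersection of $\overline P$ with a fiber of $y$ we have $|b(p)-b(p')|\le C\|p-p'\|^2$. There, $b$ sends sets of zero two-dimensional measure to null sets. By the second and third facts, it also sends Lipschitz images of bounded planar sets to null sets. The first fact and Fubini's theorem finish the proof. $\square$

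The following decomposition explains the definition of $\kappa(M)$. For disjoint $\alpha,\beta$ with $(M-I)_\beta\ne0$, put
$$u(x)=(I-M)_\beta\,x,\qquad T=u(\mathbb R^n),\qquad A=M_\alpha(\ker u),\qquad Z=A^\perp\subset\mathbb R^\alpha ,$$
and let $a(x)=\Pi_AM_\alpha x$. Since $\Pi_ZM_\alpha$ vanishes on $\ker u$, there is a linear map $B:T\to Z$ such that
$$M_\alpha x=a(x)+Bu(x).\tag{3.2}$$
The map $x\mapsto(u(x),a(x))$ is onto $T\times A$, and
$$\dim Z=|\alpha|+\operatorname{rank}(M-I)_\beta-\operatorname{rank}\begin{pmatrix}(M-I)_\beta\\ M_\alpha\end{pmatrix}.\tag{3.3}$$
Enlarging $\alpha$ cannot decrease (3.3). Hence $\kappa(M)$ is the largest possible value of $\dim Z$, and it is attained by a partition $(\alpha,\beta)$ of $\{1,\dots,n\}$.

**Theorem 3.2.** *Consider the residual (1.3) with $M\ne I$. Then $\dim_HX\le\gamma(M)$. If $\kappa(M)\le3$, then $X$ is Lebesgue null.*

*Proof.* Take $\Omega=Q$ and $w=q$. It suffices to treat the points satisfying (2.3) for one pair $(\alpha,\beta)$. Since $\nu=((M-I)_\beta)^T(\lambda^+-\lambda^-)\ne0$, we have $(M-I)_\beta\ne0$ and $\Pi_T\lambda^+\ne\Pi_T\lambda^-$. Put
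$$\ell=\dim T+\dim A\ge1,\qquad k=\dim Z\le\kappa(M),$$
and fix orthonormal coordinates in $T$, $A$ and $Z$.

*Step 1: change of variables.* The set
$$K=\{(q_\beta,\ \Pi_Aq_\alpha,\ \Pi_Zq_\alpha+Bq_\beta):q\in Q,\ q_\beta\in T\}\subset T\times A\times Z$$
is compact and convex. If $(x,q)$ satisfies (2.3), then $q_\beta=u(x)$. Let $(u,z,\zeta)\in K$ correspond to $q$, and write $a=a(x)$. By (3.2), $F_\alpha(x,q)=a+z+\zeta$. The normality condition in (2.3) gives, for all $(u',z',\zeta')\in K$,
$$2(a+z)^T(z'-z)+2\zeta^T\big(\zeta'-\zeta-B(u'-u)\big)+(\lambda^\pm)^T(u'-u)\le0 .$$
With $\mu^\pm=\frac12\Pi_T\lambda^\pm-B^T\zeta\in T$, we obtain
$$(\mu^\pm,\ a+z,\ \zeta)\in N_K(u,z,\zeta),\qquad\mu^+\ne\mu^-.\tag{3.4}$$

Let $\Sigma$ be the set of all $\sigma=(u,a,z,\zeta)$ for which (3.4) holds with some $\mu^\pm$. We show that the projection of $\Sigma$ to $(u,a)\in T\times A$ has dimension at most $\ell-1+(k-1)_+/2$, and is null if $k\le3$. The theorem then follows by taking preimages under the linear surjection $x\mapsto(u(x),a(x))$.

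*Step 2: the part with $\zeta=0$.* Let $K_0=\{(u,z):(u,z,0)\in K\}$. The segment
$$\{(u,z)+(\mu,a+z):\mu\in[\mu^-,\mu^+]\}$$
meets a rational hyperplane of $T\times A$ at some point $p$. By (3.4), $(u,z)=\Pi_{K_0}(p)$, and then $a=p_A-2z$. These formulas are Lipschitz in $p$. So this part of $\Sigma$ has dimension at most $\ell-1$.

*Step 3: parametrizing the part with $\zeta\ne0$.* Here $k\ge1$, and the two normals in (3.4) are linearly independent. Put $v=(u,z,\zeta)$. The two-dimensional convex set
$$\{v+c(\mu,a+z,\zeta):c>0,\ \mu\in[\mu^-,\mu^+]\}$$
meets a rational flat of codimension two at some point $p$. We recover $\sigma$ from $p$ by
$$v=\Pi_K(p),\qquad c=\frac{\|(p-v)_Z\|}{\|v_Z\|},\qquad a=\frac{(p-v)_A}{c}-v_A .$$
These formulas are locally Lipschitz on the open set where $v_Z\ne0$ and $(p-v)_Z\ne0$. Consequently this part of $\Sigma$ is a countable union of Lipschitz images of bounded subsets of $\mathbb R^{\ell+k-2}$.

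*Step 4: a quadratic inequality.* Choose $\mu^\pm$ for each $\sigma$. After a further countable subdivision, we may assume that there are fixed vectors $\mu_0^\pm\in T$ with
$$\nu_0=\mu_0^+-\mu_0^-\ne0,\qquad\|\mu^\pm-\mu_0^\pm\|\le\|\nu_0\|/4 .$$
Take $\sigma,\tilde\sigma$ in one piece and write $\Delta\sigma=\sigma-\tilde\sigma$. Monotonicity of $N_K$ gives
$$(\mu^\pm-\tilde\mu^\mp)^T\Delta u+(\Delta a+\Delta z)^T\Delta z+\|\Delta\zeta\|^2\ge0$$
for both choices of sign. Therefore
$$|\nu_0^T\Delta u|\le\tfrac12\|\nu_0\|\,\|\Delta u\|+2\|\Delta\sigma\|^2 .$$
Use orthonormal coordinates $(b,y)$ on $T\times A$ with $b=\nu_0^Tu/\|\nu_0\|$. Since $\|\Delta u\|\le|\Delta b|+\|\Delta y\|$ and $\sigma$ is Lipschitz in $p$, inequality (3.1) holds. Lemma 3.1 with $j=k-1$ completes the proof. $\square$

The next bound allows the matrix to depend on $w$, and also allows nonlinearity in $x$.

**Theorem 3.3.** *Let $F$ have the form (1.1), and let $\Omega\subset\mathbb R^m$ be compact and convex, with $m\ge2$. Then $\dim_HX\le\min\{n,n-2+m/2\}$. If $m\le4$, then $X$ is Lebesgue null.*

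*Proof.* Fix $\alpha,\beta$ and consider the tuples $(x,w,\lambda^+,\lambda^-)$ satisfying (2.3). If $\dim N_\Omega(w)\le1$, then one of $\pm(\eta^+-\eta^-)$ belongs to $N_\Omega(w)$. After exchanging $\lambda^+$ and $\lambda^-$ if necessary, every tuple therefore belongs to one of two classes:
$$\text{(i) }\ \eta^+-\eta^-\in N_\Omega(w);\qquad\qquad\text{(ii) }\ \dim N_\Omega(w)\ge2 .$$
By the Lindelöf property, we may work within one class and in a small neighborhood of one of its tuples, marked by bars.

Take two tuples in this neighborhood, the second marked by primes, and let $\Delta x=x-x'$ and $\Delta w=w-w'$. The function $h_\beta$ is affine in $w$ and vanishes at $(x,w)$ and $(x',w')$. Hence
$$\nabla_wh_\beta(x,w)^T(w'-w)=h_\beta(x,w')-h_\beta(x',w')=\nabla_xh_\beta(\bar x,\bar w)^T\Delta x+o(\|\Delta x\|),\tag{3.5}$$
uniformly as the neighborhood shrinks. Choose orthonormal coordinates $x=(b,y)$ with $b=\bar\nu^Tx/\|\bar\nu\|$.

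In class (i) we have $(\eta^+-\eta^-)^T(w'-w)\le0$, so (3.5) gives $\bar\nu^T\Delta x\le o(\|\Delta x\|)$. Exchanging the two tuples and shrinking the neighborhood, we get $|\Delta b|\le\|\Delta y\|$. These points $x$ lie on a Lipschitz hypersurface.

In class (ii), add the inequalities $(\eta^+)^T(w'-w)\le0$ and $(\eta'^{\,-})^T(w-w')\le0$. By (1.1), $\nabla_wg_\alpha$ is locally Lipschitz. Thus (3.5) yields
$$\bar\nu^T\Delta x\le C(\|\Delta x\|+\|\Delta w\|)\|\Delta w\|+o(\|\Delta x\|).$$
Exchanging the tuples and shrinking the neighborhood, we obtain
$$|\Delta b|\le\|\Delta y\|+C'\|\Delta w\|^2 .\tag{3.6}$$
The set $w+N_\Omega(w)$ meets a rational flat of codimension two at a point $z$, and $w=\Pi_\Omega(z)$. After a countable subdivision, $z$ ranges over a bounded subset of one such flat. Since $\|\Delta w\|\le\|\Delta z\|$, inequality (3.6) shows that $b$ is a Lipschitz function of $p=(y,z)$ and satisfies (3.1). Apply Lemma 3.1 with $\ell=n$ and $j=m-2$. $\square$

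## 4. Lower bounds

When $\kappa(M)\ge1$, our examples come from convex sets whose parallel sections have prescribed maximal norms. The case $\kappa(M)=0$ needs a separate construction, given at the end of the section.

**Definition 4.1.** A *profile of order $k$* is a triple $(K,f,E)$ in which $K\subset[0,1]\times\mathbb R^k$ is compact and convex, $f:[0,1]\to\mathbb R$ is Lipschitz with $f'\ge1/2$ almost everywhere, and $E\subset[0,1]$ is nonempty. We require that $\|\zeta\|^2\le f(\tau)$ for all $(\tau,\zeta)\in K$, and that for each $\tau\in E$ equality holds at some $(\tau,\zeta)\in K$.

Appending zero coordinates turns a profile of order $k$ into one of any higher order.

**Lemma 4.2.** *Let $(\alpha,\beta)$ be a partition with $(M-I)_\beta\ne0$, and let $(K,f,E)$ be a profile of order $k\le\dim Z$. There exist a compact convex set $Q$ of dimension at most $\dim T+k$, an open set $U$, a quadratic polynomial $P$, and an affine function $\tau$ with $\tau(U)\supset[0,1]$, such that the residual (1.3) satisfies*
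$$r(x)=P(x)+f(\tau(x))\qquad\text{whenever }x\in U\text{ and }\tau(x)\in E.\tag{4.1}$$

*Proof.* Identify $\mathbb R^k$ isometrically with a subspace of $Z$. Let $L$ be a Lipschitz constant of $f$, and put
$$C_0=2\|B\|\max_{(\tau,\zeta)\in K}\|\zeta\|+2\|B\|^2 .$$
As $T\ne\{0\}$, we can choose $c\in\mathbb R^\beta$ with all $c_i>2C_0$ and $\|\Pi_Tc\|>1$. Choose a bounded open set $U_0\subset\mathbb R^n$ that $u$ maps onto the open unit ball of $T$. Let $\bar x$ be any vector with sufficiently large components, and define
$$U=\bar x+U_0,\qquad\tau(x)=-c^Tu(x-\bar x).$$
Then $\tau(U)\supset[0,1]$. Let $Q$ consist of the vectors $q$ given by
$$q_\beta=(I-M)_\beta\bar x+v,\qquad q_\alpha=-M_\alpha\bar x+\zeta-Bv,\tag{4.2}$$
where $v\in T$, $\|v\|\le1$ and $(-c^Tv,\zeta)\in K$. This set is nonempty, compact and convex, and has dimension at most $\dim T+k$.

For $x\in U$, abbreviate $u=u(x-\bar x)$ and $a=a(x-\bar x)$. By (3.2),
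$$F_\beta=x_\beta-(u-v),\qquad F_\alpha=a+\zeta+B(u-v).$$
The second expression is bounded independently of $\bar x$, so $F_\alpha<x_\alpha$ when $\bar x$ is large. Since $a\perp Z$,
$$g(x,q)=\sum_{i\in\beta}\big(x_i-(u_i-v_i)_+\big)^2+\|a\|^2+\|\zeta+B(u-v)\|^2 .$$

Suppose that $\tau(x)\in E$. Put $\delta^+=\sum_i(u_i-v_i)_+$ and $\delta^-=\sum_i(v_i-u_i)_+$. Using $\|u-v\|\le2$ and $1/2\le f'\le L$, we get
$$\begin{aligned}
\|\zeta+B(u-v)\|^2&\le f(-c^Tv)+C_0(\delta^++\delta^-),\\
f(-c^Tv)&\le f(\tau(x))+L\|c\|\delta^+-C_0\delta^-,\\
\sum_{i\in\beta}\big(x_i-(u_i-v_i)_+\big)^2&\le\|x_\beta\|^2-\big(2\min_ix_i-2\big)\delta^+ .
\end{aligned}$$
For large $\bar x$ we have $2\min_ix_i-2\ge L\|c\|+C_0$ on $U$. Therefore
$$g(x,q)\le\|x_\beta\|^2+\|a\|^2+f(\tau(x)).$$
Equality holds for $v=u$ and a point $(\tau(x),\zeta)\in K$ with $\|\zeta\|^2=f(\tau(x))$. This proves (4.1) with $P(x)=\|x_\beta\|^2+\|a(x-\bar x)\|^2$. $\square$

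The next lemma reconciles the convexity of $K$ with an irregular function $f$. The generating points are placed so far apart that averaging them loses more squared norm than the variation of $f$ can gain.

**Lemma 4.3.** *Let $k\ge2$, let $E\subset[0,1]$ be nonempty, and let $y:E\to\mathbb R^{k-1}$ be bounded, with*
$$\|y(\tau)-y(\tau')\|^2\ge c\,|\tau-\tau'|\qquad(\tau,\tau'\in E)\tag{4.3}$$
*for some $c>0$. For every Lipschitz $f_0:[0,1]\to\mathbb R$ with $f_0'\ge1/2$ almost everywhere, there is a profile $(K,f,E)$ of order $k$ such that $f-f_0$ is constant and $\zeta\ge4e$ on $K$.*

*Proof.* Let $L$ be a Lipschitz constant of $f_0$. After scaling and translating $y$, we may assume that $c=2L$ and $y\ge4e$. Add a constant to $f_0$ to obtain $f$ with $f\ge\|y\|^2+16$ on $E$. Put
$$\zeta(\tau)=\Big(y(\tau),\ \sqrt{f(\tau)-\|y(\tau)\|^2}\Big),$$
and let $K$ be the closed convex hull of the points $(\tau,\zeta(\tau))$, $\tau\in E$. These points satisfy $\|\zeta\|^2=f(\tau)$ and $\zeta\ge4e$. For a convex combination $(\tau,\zeta)=\sum_ip_i(\tau_i,\zeta(\tau_i))$,
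$$\begin{aligned}
\|\zeta\|^2&=\sum_ip_if(\tau_i)-\frac12\sum_{i,j}p_ip_j\|\zeta(\tau_i)-\zeta(\tau_j)\|^2\\
&\le\sum_ip_i\Big(f(\tau_i)-L\sum_jp_j|\tau_i-\tau_j|\Big)\\
&\le\sum_ip_i\big(f(\tau_i)-L|\tau_i-\tau|\big)\le f(\tau).
\end{aligned}$$
The inequality passes to the closure. $\square$

We shall use a standard dimension estimate [6, Example 4.6]. Suppose that, in a nested construction starting from $[0,1]$, each interval of level $j-1$ contains at least $m_j\ge2$ closed intervals of level $j$, separated by gaps of length at least $\varepsilon_j$, where $\varepsilon_j$ is strictly decreasing. Then the limit set has Hausdorff dimension at least
$$\liminf_{j\to\infty}\frac{\log(m_1\cdots m_{j-1})}{-\log(m_j\varepsilon_j)}.\tag{4.4}$$

**Lemma 4.4.** *The following profiles exist.*

(a) *For each $k\ge1$ there are a profile $(K,f,E)$ of order $k$ and a nonempty set $E^*\subset E$ with $\dim_HE^*\ge\min\{1,(k-1)/2\}$, such that for every $\tau\in E^*$ the quotients*
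$$\frac{f(\tau')-f(\tau)}{\tau'-\tau},\qquad\tau'\in E\setminus\{\tau\},$$
*have at least three cluster values as $\tau'\to\tau$.*

(b) *For every Lipschitz $f_0:[0,1]\to\mathbb R$ with $f_0'\ge1/2$ almost everywhere, there is a profile $(K,f,[0,1])$ of order four such that $f-f_0$ is constant and $\zeta\ge4e$ on $K$.*

*Proof.* For $k=1$, put $f(\tau)=\tau(1+\varepsilon\sin\log\tau)^2$ and $f(0)=0$. Then
$$f'=1+O(\varepsilon),\qquad(\sqrt f)''=\tau^{-3/2}\big(-\tfrac14+O(\varepsilon)\big).$$
For small $\varepsilon>0$, the set $K=\{(\tau,\zeta):0\le\tau\le1,\ \zeta^2\le f(\tau)\}$ is therefore convex. Part (a) holds with $E=[0,1]$ and $E^*=\{0\}$.

It remains to prove (a) for $k=2,3$, which covers all larger $k$, and to prove (b), where $k=4$. Let $d=k-1\in\{1,2,3\}$.

*Cubes.* Start from $[0,1]^d$ and put $\rho_j=2^{-j-1}(1+\frac1{j+1})$. Divide each cube of level $j-1$ into $2^d$ equal cubes, and shrink each of them about its center to side $\rho_j$. Two children of the same cube are at distance at least
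$$\frac{\rho_{j-1}}2-\rho_j=\frac{2^{-j-1}}{j(j+1)}.\tag{4.5}$$

*Intervals.* Start from $[0,1]$. In each interval of level $j-1$, place $2^d$ equally spaced closed intervals of length $l_j$, the first and last sharing an endpoint with their parent. Take
$$l_j=4^{-j}(j+1)^{-4}\quad(d=1,2),\qquad l_j=8^{-j}\quad(d=3).$$
Let $E_j$ be the union of the intervals of level $j$, and let $E=\bigcap_jE_j$.

Match the tree of intervals with the tree of cubes. For each $\tau\in E$, choose a branch of intervals containing $\tau$, and let $y(\tau)$ be the common point of the corresponding cubes. If the branches of $\tau$ and $\tau'$ first differ at level $j$, then $|\tau-\tau'|\le l_{j-1}$, while $\|y(\tau)-y(\tau')\|$ is at least (4.5). In all three cases $l_{j-1}4^jj^2(j+1)^2$ is bounded, so (4.3) holds. For $d=3$ we have $E=[0,1]$, and Lemma 4.3 proves (b).

For $d=1,2$, the gaps at level $j$ have length at least $4^{-j}(j+1)^{-5}$, so (4.4) gives $\dim_HE\ge d/2$. The length of $E_j$ tends to zero. Choose $0=j_0<j_1<\cdots$ so that $E_{j_{i+1}}$ occupies at most a fraction $1/(i+1)$ of each interval of $E_{j_i}$. Let $c_i$ run cyclically through $1,2,3$, and let $f_0$ be a Lipschitz function with
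$$f_0'=c_i\quad\text{almost everywhere on }E_{j_i}\setminus E_{j_{i+1}} .$$
For $\tau\in E$, let $\tau_i$ be a farthest endpoint of the interval of level $j_i$ containing $\tau$. Then $\tau_i\in E$, $\tau_i\to\tau$ and $|\tau_i-\tau|\ge l_{j_i}/2$. Hence
$$\Big|\frac{f_0(\tau_i)-f_0(\tau)}{\tau_i-\tau}-c_i\Big|\le\frac4{i+1}.$$
Thus $1$, $2$ and $3$ are cluster values. Lemma 4.3 proves (a) with $E^*=E$. $\square$

**Theorem 4.5.** *Let $(\alpha,\beta)$ be a partition with $(M-I)_\beta\ne0$, and let $1\le k\le\dim Z$. Each of the following holds for the residual (1.3) with a suitable compact convex set $Q$ of dimension at most $\dim T+k$.*

(a) *$\dim_HX_0\ge n-1+\min\{1,(k-1)/2\}$.*

(b) *If $k\ge4$ and a Lipschitz function $\varphi:[0,1]\to\mathbb R$ is prescribed, then $r=P+\varphi\circ\tau$ on an open set $U$, where $P$ is a polynomial of degree at most two, $\tau$ is affine and $\tau(U)=(0,1)$.*

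(c) *If $k\ge4$, then $X$ contains a nonempty open set.*

*Proof.* (a) Apply Lemma 4.2 to the profile of Lemma 4.4(a). Choose $d$ with $\tau(x+td)=\tau(x)+t$. If $x\in U$ and $\tau(x)\in E^*$, then (4.1) shows that $(r(x+td)-r(x))/t$ has at least three cluster values as $t\to0$. Semidifferentiability would allow at most two, one from each side. So $X_0\supset U\cap\tau^{-1}(E^*)$. Since $U$ is open and $\tau(U)\supset[0,1]$, this set has dimension $n-1+\dim_HE^*$.

(b) Apply Lemmas 4.4(b) and 4.2 to $f_0(\tau)=\varphi(\tau)+C\tau$, with $C$ large. Absorb the affine terms into $P$, and intersect $U$ with $\tau^{-1}((0,1))$.

(c) Take the classical example of a measurable set $H\subset[0,1]$ such that both $H$ and its complement have positive measure in every subinterval. Use (b) with $\varphi(\tau)$ equal to the measure of $H\cap[0,\tau]$. Each of the values $0$ and $1$ is taken by $\varphi'$ on a dense set. For any $x\in U$ and $d$ as above, there are therefore sequences $t\downarrow0$ along which $\nabla r(x+td)$ exists and $\nabla r(x+td)^Td$ tends to $\nabla P(x)^Td$ and to $\nabla P(x)^Td+1$, respectively. Hence $x\in X$. $\square$

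**Theorem 4.6.** *Let $n\ge3$, $M\ne I$ and $\kappa(M)=0$. Then $\dim_HX_0\ge n-1$ for some compact convex set $Q$ in (1.3).*

*Proof.* Put $s_j=100^{-j^2}$ for $j\ge1$, and $\omega(\theta)=(\cos\theta,\sin\theta)$. Define
$$\Theta=\{\theta\in[0,1]:\operatorname{dist}(\theta,6s_j\mathbb Z)\ge2s_j\text{ for all }j\}.$$
With $s_0=1/2$, estimate (4.4) applies with $m_j\ge s_{j-1}/(6s_j)$ and $\varepsilon_j=4s_j$. It gives $\dim_H\Theta=1$.

Let $K\subset\mathbb R\times\mathbb R^2$ be the convex hull of the disc $\{(0,z):\|z\|\le1\}$ and the points
$$\big(s_j^2,\ (1+s_j^2)\,\omega(\vartheta)\big),\qquad\vartheta\in6s_j\mathbb Z\cap[-1,2],\quad j\ge1 .$$
We call these the points of generation $j$. The generating set is compact, and hence so is $K$. Fix $\theta\in\Theta$ and $0<\rho<1/9$, and put
$$G(z)=\|z+\rho\,\omega(\theta)\|^2-(1+\rho)^2 .$$
We claim that:

1. $G(z)\le3\tau$ for all $(\tau,z)\in K$;
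2. $G(z)\ge s_j^2$ at some point of generation $j$;
3. for large $j$, we have $G(z)\le Cs_{j+1}^2$ whenever $(\tau,z)\in K$ and $\tau\le2s_js_{j+1}$.

The first claim follows from $\|z\|\le1+\tau$. For the second, choose $\vartheta$ with $|\vartheta-\theta|\le3s_j$. Then $G\ge2s_j^2-\rho|\vartheta-\theta|^2\ge s_j^2$.

For the third, write $D=z-\omega(\theta)$ and $\xi=-D^T\omega(\theta)$, so that
$$G=\|D\|^2-2(1+\rho)\xi .$$
Points of the unit disc satisfy $\|D\|^2\le2\xi$. For a point of generation $i$, the angle $\delta=|\vartheta-\theta|$ lies in $[2s_i,2]$. Thus
$$\xi\ge1-\cos\delta-s_i^2\ge\delta^2/12,\qquad\|D\|\le\delta+s_i^2\le3\delta/2 .$$
So all points of all generations, and their convex combinations, satisfy $\|D\|^2\le27\xi$.

Represent $(\tau,z)$, with $\tau\le2s_js_{j+1}$, as a convex combination of generators. The total weight $p$ of generations $1,\dots,j$ is at most $2s_{j+1}/s_j$. Project the points of later generations radially onto the unit circle. This moves $z$ by at most $s_{j+1}^2$. For the modified point we have $D=(1-p)D_0+pD_1$ and $\xi=(1-p)\xi_0+p\xi_1$, where $\|D_0\|^2\le2\xi_0$ and $\|D_1\|^2\le27\xi_1$. For large $j$ we have $27p\le2\rho$, and then
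$$\|D\|^2\le(1+\rho)(1-p)^2\|D_0\|^2+(1+\rho^{-1})p^2\|D_1\|^2\le2(1+\rho)\xi .$$
Thus $G\le0$ at the modified point. The third claim follows because $G$ is Lipschitz on bounded sets.

We now define $Q$. Relabel the indices so that the first row of $M-I$ is nonzero. Put $\bar x=10e$ and
$$\tau(x)=\big((M-I)(x-\bar x)\big)_1,\qquad a(x)=\big(M(x-\bar x)\big)_{\{2,3\}} .$$
Since $\kappa(M)=0$, formula (3.3) with $\beta=\{1\}$ and $\alpha=\{2,3\}$ shows that $(\tau,a)$ maps onto $\mathbb R^3$. Let
$$Q=\{-M\bar x+(10-\tau,\ z,\ 20,\dots,20):(\tau,z)\in K\}.$$
For $x$ near $\bar x$,
$$r(x)=\sum_{i\ge4}x_i^2+\max_{(\tau,z)\in K}\Big\{\big(x_1-(\tau-\tau(x))_+\big)^2+\|z+a(x)\|^2\Big\}.$$
Consider such a point with $\tau(x)=0$ and $a(x)=\rho\,\omega(\theta)$, where $\theta\in\Theta$ and $0<\rho<1/9$. These points form a set of dimension $n-1$.

Choose $d$ so that $x(t)=x+td$ satisfies $\tau(x(t))=t$ and $a(x(t))=a(x)$. For small $t\ge0$, the function $r(x(t))$ differs by a polynomial from
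$$R(t)=\max_{(\tau,z)\in K}\Big\{G(z)-(\tau-t)_+\big(2x_1(t)-(\tau-t)_+\big)\Big\}.$$
The subtracted term is at least $6(\tau-t)_+$. The point $(0,\omega(\theta))$ shows that $R\ge0$. By the first claim, points with $\tau\ge2t$ contribute at most zero, and in particular $R(0)=0$. The other two claims give, for large $j$,
$$\frac{R(s_j^2)}{s_j^2}\ge1,\qquad0\le\frac{R(s_js_{j+1})}{s_js_{j+1}}\le C\frac{s_{j+1}}{s_j}\longrightarrow0 .$$
So $r$ has no directional derivative at $x$ in the direction $d$. $\square$

## 5. Characterization and matrix classes

Theorems 3.2, 4.5 and 4.6 together give our main result.

**Theorem 5.1.** *Let $M\ne I$ be a matrix of order $n\ge3$, and consider the residuals (1.3) as $Q$ ranges over the nonempty compact convex subsets of $\mathbb R^n$. Then*
$$\max_Q\dim_HX=\max_Q\dim_HX_0=\min\Big\{n,\ n-1+\frac{(\kappa(M)-1)_+}2\Big\}.$$
*Moreover, the following statements are equivalent.*

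(a) *$\kappa(M)\le3$.*

(b) *For every $Q$, the residual is semismooth almost everywhere.*

(c) *For every $Q$, the residual is semismooth on a dense set.*

*Proof.* Theorem 3.2 and the inclusion $X_0\subset X$ give the upper bounds and the implication (a)$\Rightarrow$(b). The lower bounds follow from Theorem 4.6 if $\kappa(M)=0$, and otherwise from Theorem 4.5(a), applied to a partition with $k=\dim Z=\kappa(M)$. Clearly (b) implies (c). By Theorem 4.5(c), statement (c) fails when $\kappa(M)\ge4$. $\square$

The bound in terms of the number of parameters is sharp as well.

**Corollary 5.2.** *Let $2\le m\le n$. There are a compact convex set $\Omega\subset\mathbb R^m$ and an affine mapping $F(x,w)=q(w)$ for which*
$$\dim_HX_0=\dim_HX=\min\{n,n-2+m/2\}.$$
*If $m\ge5$, there are also such data for which $X$ contains a nonempty open set.*

*Proof.* Take $M=0$ and $\beta=\{1\}$, so that $\dim T=1$ and $\dim Z=n-1$. Apply Theorem 4.5 with $k=m-1$. The resulting sets $Q$ have dimension at most $m$, so they are affine images of compact convex subsets of $\mathbb R^m$. Theorem 3.3 gives the reverse inequality. $\square$

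**Corollary 5.3.** *Consider (1.3) with an arbitrary nonempty compact convex set $Q$.*

(a) *If $n\le4$, or if $M$ is nonsingular and $n\le7$, then $r$ is semismooth almost everywhere.*

(b) *If $M$ is nonsingular, then for all $c>0$ outside a finite set depending only on $M$, the rescaled residual $\max_{q\in Q}\|\min(x,c(Mx+q))\|^2$ is semismooth outside a set of dimension at most $n-1$.*

*Proof.* (a) We may assume $M\ne I$. Since $\beta\ne\emptyset$, we have $\dim Z\le|\alpha|\le n-1$. If $M$ is nonsingular, then $M_\alpha$ has rank $|\alpha|$, and (3.3) also gives $\dim Z\le|\beta|$. In that case $\kappa(M)\le\lfloor n/2\rfloor$. Apply Theorem 3.2.

(b) Each polynomial $c\mapsto\det(cM-D_\beta)$ has leading coefficient $\det M\ne0$. If $c$ is not a root of any of them, then $cM\ne I$ and (1.4) gives $\kappa(cM)=0$. Apply Theorem 3.2 to $cM$ and $cQ$. $\square$

Neither restriction on $n$ in part (a) can be relaxed, even for problems with a unique, strictly complementary solution.

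**Example 5.4.** Let $n=5$, $M=0$ and $\beta=\{1\}$. Then $Z=\mathbb R^4$ and $B=0$. In the construction for Theorem 4.5(c), formula (4.2) gives $q=(\bar x_1+v,\zeta)>0$. Hence $S^*=\{0\}$ and strict complementarity holds at the solution. Nevertheless,
$$r(x)=\max_{q\in Q}\|\min(x,q)\|^2$$
fails to be semismooth at every point of an open set.

**Example 5.5.** Let $n=8$ and
$$M=\begin{pmatrix}2I_4&-I_4\\-I_4&I_4\end{pmatrix},\qquad\beta=\{1,2,3,4\},\qquad\alpha=\{5,6,7,8\}.$$
This matrix is symmetric positive definite, with nonpositive off-diagonal entries. We have $(I-M)_\beta=M_\alpha=(-I_4\ \ I_4)$. Thus $A=\{0\}$, $Z=\mathbb R^4$ and $B=I_4$.

In the construction for Theorem 4.5(c), choose the large vector $\bar x$ so that $\bar x_\alpha-\bar x_\beta=2e$. Since $\|v\|\le1$ and $\zeta\ge4e$, formula (4.2) gives
$$q_\beta=2e+v\ge e,\qquad q_\alpha=-2e+\zeta-v\ge e .$$
For every $q\in Q$, the origin is therefore the unique solution of the linear complementarity problem, and it is strictly complementary. By [20, Theorem 5.5], $\sqrt r$ is a global error bound for $S^*=\{0\}$. Yet $r$ is nowhere semismooth on a nonempty open subset of the positive orthant. The Fischer–Burmeister residual of the same problem is semismooth everywhere by [20, Theorem 3.3(b)].

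## 6. Conclusions

We have determined how far the semismoothness theorem of [20] for the natural residual extends without strict complementarity, when the index set is compact and convex and the data are affine in the index. For a fixed matrix of order at least three, only $M=I$ guarantees semismoothness everywhere. For all other matrices, the worst-case dimension of the exceptional set is $n-1$, $n-\frac12$ or $n$, according as $\kappa(M)\le1$, $\kappa(M)=2$ or $\kappa(M)\ge3$. Semismoothness almost everywhere is guaranteed exactly when $\kappa(M)\le3$.

The examples have two necessary limitations. Their index sets are not semialgebraic, by [3]. Their exceptional points are not solutions, since $\Gamma(x,w)=\{0\}$ for $x\in S^*$ and Theorem 2.2 applies there. The results therefore bear on the global minimization of $r$, rather than on semismoothness at a solution.

Two questions remain. (a) What is the sharp form of Theorem 3.3 when $m>n$? (b) Is there an analogue of $\kappa(M)$ for a prescribed affine family of matrices $M(w)$?
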